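# How Deep Must Private Attention Be? Paying for Privacy at Inference Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can solve in-context linear regression in one layer if pretraining has stored the feature covariance in its weights. It can also solve it in many layers, using only the prompt. We prove that differential privacy can force the second option. Consider $D$ features with condition number at most $\kappa$ and prompts of length proportional to $D$. Without privacy, one training prompt yields an accurate one-layer model. With $(\varepsilon,\delta)$-privacy, about $D/\varepsilon$ prompts do. With fewer prompts by a factor $\mathrm{polylog}\,\kappa$, every accurate private linear transformer with a bounded number of heads needs $\Omega(\log\kappa/\log\log\kappa)$ layers, whatever its width and training algorithm. This nearly matches the $\log_2\kappa+O(1)$ layers that suffice with no pretraining data. The lower bound is unconditional. It holds for every predictor that reads the context features through matrix–vector products, so it also bounds the length of a chain of thought.

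## 1 Introduction

An in-context learner has two resources: what it stored during pretraining, and what it computes from the prompt. In linear regression either can replace the other. A trained linear attention head stores an approximate inverse of the feature covariance and predicts with one preconditioned gradient step (Ahn et al., 2023; Zhang et al., 2024). A deeper model can invert the covariance of the prompt itself (Fu et al., 2024; Vladymyrov et al., 2024).

Differential privacy (DP) restricts only the first resource. Bonnerjee et al. (2025) asked what private pretraining costs an in-context learner at test time. They bounded the extra error of one attention head trained by noisy gradient descent.

Any answer must depend on the architecture. Least squares on the test prompt ignores the training data, so it is perfectly private, and on long prompts it is accurate. Its drawback is the computation it repeats for every prompt. This leads to the question we study: can a privately pretrained model be both accurate and cheap to run?

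### 1.1 Main Results

All training and test prompts share one unknown feature covariance $\Lambda$, with $I\preceq\Lambda\preceq\kappa I$. There are $N$ training prompts of length $L$ in dimension $D$. The risk is normalized so that predicting zero has risk 1.

**Theorem 1.1 (Informal).** *Let $L$ be a large constant multiple of $D$, let $\kappa\le D^{1/8}$ be large, and let $\delta\le(\varepsilon/D)^3$. Allow any width and a bounded number of heads. The number of linear attention layers needed to reach risk $1/2$ for every $\Lambda$ is as follows.*

| Pretraining | Training prompts | Layers |
|---|---|---|
| non-private | $N\ge1$ | $1$ |
| private | $N\gtrsim (D/\varepsilon)\log\kappa\,\sqrt{\log(1/\delta)}$ | $1$ |
| private | $N\le D/(\varepsilon\,\mathrm{polylog}\,\kappa)$ | $\gtrsim\log\kappa/\log\log\kappa$ |
| none | $N=0$ | $\le\log_2\kappa+O(1)$ |

The third row is the main result, stated formally in Theorem 4.1. The other rows follow from standard constructions and show that it is nearly tight in both the number of prompts and the depth. Our contributions are the following.

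**(1)** We separate private from non-private pretraining by depth. At any fixed depth, the worst-case risk of every private model tends to 1 as $\kappa$ and $D/(N\varepsilon)$ grow. A non-private single head has risk $O(D/L)$.

**(2)** We locate an abrupt transition at $N\approx D/\varepsilon$. Below it, the number of times a model must read its context grows exponentially in a power of $D/(N\varepsilon)$, up to $\kappa^{c/\log\log\kappa}$.

**(3)** We give a method for proving matrix–vector lower bounds against algorithms that hold privately learned information about the matrix. It places no restriction on weights, precision, or computation between products.

### 1.2 Related literature and notations

The closest work on depth is Gatmiry et al. (2024). They prove an $\Omega(\log\kappa)$ bound when one model must handle a whole range of covariances. Here the covariance is fixed and the weights may depend on it, so one layer is expressive enough and privacy is the only obstruction. Takanami and Pehlevan (2026) relate pretraining to chain-of-thought length for a particular non-private learner.

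Lower bounds for private covariance estimation are due to Kamath et al. (2022), Narayanan (2023), and Portella and Harvey (2024). They rule out an accurate estimate of $\Lambda$, but leave open whether partial information saves computation. The matrix–vector lower bounds of Braverman et al. (2020), Chewi et al. (2023), and Dereziński et al. (2026) concern algorithms without such side information.

Our use of privacy is the fingerprinting argument of Bun et al. (2014), in the score form of Cai et al. (2023). Running many instances against the same side information is standard in time–space lower bounds (Chung et al., 2020). Recursion over scales appears in memory–query lower bounds (Blanchard, 2024). Lemma A.5 adapts the correlation-gap argument for submodular functions (Calinescu et al., 2007).

#### 1.2.1 Notation

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^r}$ for moments. For a projection $P$, let $P^\perp=I-P$. The constants $c,C$ and those hidden in $\lesssim$ depend only on the noise level $\tau$, unless stated otherwise.

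## 2 Problem Formulation

Fix $\tau\in(0,1]$ and $\Lambda\in\mathcal C_\kappa=\{\Lambda: I\preceq\Lambda\preceq\kappa I\}$. Following Ahn et al. (2023), we draw tasks that are isotropic after whitening. Each prompt is generated independently by
$$w\sim\mathcal N(0,\Lambda^{-1}/D),\qquad x_i\sim\mathcal N(0,\Lambda),\qquad y_i=w^\top x_i+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\tau^2),$$
for $i\le L+1$. Let $X\in\mathbb R^{L\times D}$ and $y\in\mathbb R^L$ collect the first $L$ pairs, and let
$$E=\begin{pmatrix}X^\top&x_{L+1}\\ y^\top&0\end{pmatrix}.$$

A pretraining algorithm $\mathcal M$ maps $N$ prompts to a predictor $M$. Its risk is
$$\mathcal R(\mathcal M,\Lambda)=\mathbb E(\hat y-w^\top x_{L+1})^2,$$
where $\hat y$ is the output of $M$ on a new prompt. The expectation covers both training and testing.

A *linear transformer* with $\ell$ layers and $h$ heads starts from $E^{(0)}=W_{\rm in}E+W_{\rm pos}$, of any width, and iterates
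$$E^{(l+1)}=E^{(l)}+\frac1L\sum_{s=1}^hW^{PV}_{l,s}\,E^{(l)}\,\mathsf M\,E^{(l)\top}W^{KQ}_{l,s}\,E^{(l)} .$$
It predicts with a linear functional of the last column of $E^{(\ell)}$. The matrix $\mathsf M$ is either the identity or the mask $\mathrm{diag}(1,\dots,1,0)$. One layer with one head can realize
$$\hat y=x_{L+1}^\top\Gamma X^\top y/L\tag{2.1}$$
for any $\Gamma$. This is the predictor of Bonnerjee et al. (2025).

Our lower bound holds for a larger class.

**Definition 2.1.** A *$q$-reader* is a randomized algorithm that receives $y$ and $x_{L+1}$, adaptively requests at most $q$ exact products $Xv$ or $X^\top u$, and outputs $\hat y$. Its other computations are arbitrary measurable maps.

**Proposition 2.2.**

*(i) A linear transformer with $\ell$ layers and $h$ heads is a $(2h+1)^\ell$-reader.*

*(ii) Suppose a network accesses $X$ only through $t$ evaluations of attention heads, each attending from one vector to the tokens $E^{(0)}$, with softmax or any other attention rule. Then it is a $2t$-reader.*

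Part (ii) covers cross-attention networks, and one-layer transformers that generate a chain of thought, with arbitrary feed-forward blocks after the attention.

## 3 Differentially Private Pretraining

We protect entire prompts, as in Bonnerjee et al. (2025).

**Definition 3.1.** The algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if
$$\mathbb P[\mathcal M(\mathcal D)\in\mathcal W]\le e^\varepsilon\,\mathbb P[\mathcal M(\mathcal D')\in\mathcal W]+\delta$$
for all events $\mathcal W$ and all training sets $\mathcal D,\mathcal D'$ that differ in one prompt. Throughout, $\varepsilon\le1$.

With enough prompts, a single head can be trained by recursive private preconditioning (Kamath et al., 2019; Biswas et al., 2020). Let $S_s=X_s^\top X_s/L$ be the sample covariance of training prompt $s$. The map $\mathrm{clip}_{[a,b]}$ truncates eigenvalues to $[a,b]$.

**Algorithm 1 (Private pretraining of one head).**

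Set $\eta=5\sqrt{D/L}$, $T=\lceil\log_2(\kappa/\eta)\rceil$, $\sigma=4T\sqrt{2D\log(1.25T/\delta)}/(N\varepsilon)$ and $A_0=\kappa I$.

For $t=0,\dots,T-1$:

- Project each $A_t^{-1/2}S_sA_t^{-1/2}$ onto the Frobenius ball of radius $2\sqrt D$, and average over $s$.
- Add independent $\mathcal N(0,\sigma^2)$ noise to all entries and symmetrize. Call the result $Z_t$.
- Set $A_{t+1}=A_t^{1/2}\,\mathrm{clip}_{[\eta,2]}(Z_t+2\eta I)\,A_t^{1/2}$.

Output the head (2.1) with $\Gamma=\mathrm{clip}_{[0,2]}(A_T^{-1})$.

**Theorem 3.2.** *Let $\kappa\le D^{1/8}$, $900D\le L\le D^2$ and $N\le e^{D/4}$. Each of the following has risk $\lesssim D/L$ for all $\Lambda\in\mathcal C_\kappa$.*

*(i) The non-private head with $\Gamma=\mathrm{clip}_{[0,2]}(S_1^{-1})$.*

*(ii) The head produced by Algorithm 1, provided $N\ge7T\sqrt{DL\log(1.25T/\delta)}/\varepsilon$. This algorithm is $(\varepsilon,\delta)$-DP.*

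*(iii) A fixed one-head linear transformer with $\lceil\log_2(4\kappa\log(L/D))\rceil+1$ layers.*

The proof is in Section A.2. Part (iii) uses the whitening layers of von Oswald et al. (2023) and Vladymyrov et al. (2024).

## 4 The Computational Cost of In-Context Differential Privacy

We now show that slightly below the sample size in Theorem 3.2(ii), a private model needs almost the depth in Theorem 3.2(iii).

**Theorem 4.1.** *There are constants $C_0,C$ with the following property. Let $L\ge4D$, let $J\ge1$ be an integer, and put $p=C_0JL/D$ and $K=p^{400}$. Suppose that*
$$9K^J\le\kappa,\qquad K^{8J}\le D,\qquad N^2\varepsilon^2L\le D^3/K,\qquad \delta\le(\varepsilon/D)^3 .$$
*Then every $(\varepsilon,\delta)$-DP algorithm $\mathcal M$ whose output is a $q$-reader, $q\ge1$, satisfies*
$$\sup_{\Lambda\in\mathcal C_\kappa}\mathcal R(\mathcal M,\Lambda)\ \ge\ 1-\frac{C\log(pq)}{J}.$$

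The proof occupies Sections A.3–A.8. Choosing $J$ gives the following statement for prompts of length proportional to the dimension.

**Corollary 4.2.** *Fix $\alpha=L/D\ge4$, and let constants depend also on $\alpha$. Let $81\le\kappa\le D^{1/8}$ and $\delta\le(\varepsilon/D)^3$, and set*
$$J_*=\min\Big\{\Big(\frac{D}{N\varepsilon}\Big)^{1/200},\ \frac{\log\kappa}{\log\log\kappa}\Big\}.$$
*Every privately pretrained $q$-reader has worst-case risk at least $1-C\log\big(q(2+J_*)\big)/J_*$. In particular, worst-case risk at most $1/2$ requires*
$$q\ge c\,e^{cJ_*},$$
*and for a linear transformer it requires*
$$\ell\,\log(2h+1)\ge cJ_*-C .$$

**Remark 4.1 (Idea of the proof).** The hard covariance has $J$ scales, each carrying a share of about $1/J$ of the signal. A product is informative about a scale only if its vector, after whitening, has weight there. To put weight on scale $j+1$, the reader must cancel the vector's much larger component on scale $j$. Learning how to do so consumes products that have weight on scale $j$. The number of useful products therefore falls by a constant factor at each scale.

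The difficulty is that private weights can supply this cancellation on a subspace of dimension $D/\mathrm{polylog}\,\kappa$, and the subspace may depend on $\Lambda$ in an arbitrary way. We discount it by running $m$ replicas of the test problem and measuring their progress by a log-determinant. Such arguments normally stop at $mq\approx D$, when the replicas have together seen the whole matrix. We go further by letting the replicas share part of their sampling noise, with more sharing at each scale.

**Remark 4.2 (Scope).** The depth bounds differ by a factor $\log\log\kappa$, and we have not optimized the exponent $200$. The sample thresholds match, up to logarithmic factors, when $L\asymp D$. The proof uses $\tau>0$. Architectures that update every context token by softmax self-attention, causal attention, or a nonlinear feed-forward block need not be $q$-readers for small $q$, and we make no claim about them.

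## 5 Conclusion

For in-context regression on prompts of length proportional to the dimension, privacy costs either about $D/\varepsilon$ training prompts or extra computation on every test prompt. Below that sample size, private pretraining reduces the required depth by at most a factor $O(\log\log\kappa)$ compared with using no data. Removing this factor, and extending the separation to full softmax transformers, remain open.

## A Theoretical Details

### A.1 Proof of Proposition 2.2

A product with $E^{(0)}$ or its transpose costs one product with $X$ or $X^\top$. Write $F=E^{(l)}$ and drop the layer index on the weights. Then
$$E^{(l+1)}v=Fv+\tfrac1L\sum_sW^{PV}_sF\mathsf MF^\top W_s^{KQ}(Fv),$$
$$E^{(l+1)\top}u=F^\top\Big(u+\tfrac1L\sum_sW_s^{KQ\top}F\mathsf MF^\top W_s^{PV\top}u\Big).$$
Each uses $2h+1$ products with $F$ or $F^\top$, which proves (i) by induction. In (ii), a head uses one product to compute its scores and one to form the weighted sum of values. ∎

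### A.2 Proof of Theorem 3.2

Let $\tilde\Gamma=\Lambda^{1/2}\Gamma\Lambda^{1/2}$. Given $w$, the vector $\Lambda^{-1/2}X^\top y/L$ has mean $\Lambda^{1/2}w$. Its total variance, averaged over $w$, is $(D+1+\tau^2D)/L$. So the head (2.1) has risk at most
$$\|\tilde\Gamma-I\|^2+3\|\tilde\Gamma\|^2D/L .$$
For $0\preceq\Gamma\preceq2I$ this is always $O(\kappa^2)$. Training events of probability $O((N+T)e^{-D/2})$ are therefore negligible. By Lemma A.7 we may assume $\|\Lambda^{-1/2}S_s\Lambda^{-1/2}-I\|\le\eta\le1/6$ for every $s$. This proves (i).

For (ii), each iteration is a Gaussian mechanism of sensitivity $4\sqrt D/N$ and is $(\varepsilon/T,\delta/T)$-DP. Privacy follows by composition.

By Lemma A.7 we may also assume that the average of the $S_s$ has relative error at most $\eta/2$, and that each noise matrix has norm at most $3\sigma\sqrt D\le\eta/2$. If $\Lambda\preceq A_t$, then the projections and clipping are inactive and $\|Z_t-A_t^{-1/2}\Lambda A_t^{-1/2}\|\le\eta$. Hence
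$$\Lambda\preceq A_{t+1}\preceq\Lambda+3\eta A_t .$$
Iterating gives $\Lambda\preceq A_T\preceq(1+7\eta)\Lambda$, which proves (ii).

For (iii), divide the features by $\sqrt{2\kappa}$ and let $S$ be their sample covariance in the test prompt. Outside an event of probability $2e^{-D/2}$, $S$ has relative error at most $\eta$, and its spectrum lies in $[1/(4\kappa),1]$.

A masked layer can apply $x\mapsto(3I-S)x/2$ to all tokens, up to a scalar absorbed in later weights. This maps each eigenvalue $\lambda$ of $S$ to $\lambda'=\lambda(3-\lambda)^2/4$, and $0\le1-\lambda'\le(1-\lambda)^2$. After $\ell-1$ such layers all eigenvalues are within $D/L$ of 1.

The last layer applies (2.1) with $\Gamma=I$. It predicts $x_{L+1}^\top A\hat w$, where $\hat w$ is the least-squares estimate, $A$ commutes with $X^\top X$, and $\|A-I\|\le D/L$. The risk on this event is $\lesssim D/L$.

On the complement, $|\hat y|\le(C+C\|S\|)^{3^\ell}\|x_{L+1}\|\,\|X^\top y\|$, with $S$ the initial sample covariance. Since $3^\ell\lesssim\sqrt D$, Cauchy–Schwarz bounds the contribution by $e^{C\sqrt D-D/4}$. ∎

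### A.3 The hard prior and what privacy hides

We turn to Theorem 4.1. We may assume $q\le e^J$, since otherwise the bound is trivial. Taking $C_0$ large makes $p$ and $D$ as large as needed. We increase $q$ by one to account for reading the labels. With $d=\lfloor D/J\rfloor$, we have
$$q\le D^{1/100},\qquad K^J\le D^{1/8},\qquad J\le D/d\le L/d\le p .$$

Split the coordinates into blocks $0,1,\dots,J$. Blocks $1,\dots,J$ have size $d$, and block 0 holds the remainder. We write $v_j$ for block $j$ of a vector $v$, padded with zeros when convenient.

**The prior.** Let $\Lambda_0$ be diagonal, with value $\lambda_j=K^{J-j}$ on block $j$. Draw $B\in\mathbb R^{D\times D}$ from the density
$$\pi(B)\propto\exp\big(-8D\|B-2I\|_F^2\big)\,\min\{1,\,4(1-\|B-2I\|)_+\}^2 ,$$
and set
$$G=B\Lambda_0^{1/2},\qquad\Lambda=GG^\top .$$
The singular values of $B$ lie in $[1,3]$, so $\Lambda\in\mathcal C_\kappa$. It suffices to bound the risk averaged over this prior.

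**Integration by parts at scale $j$.** Fix $1\le j<J$. Regard $Y\in\mathbb R^{d\times d}$ as the $D\times D$ matrix whose only nonzero block is block $(j+1,j)$. The maps $G\mapsto G(I+Y)$ form a group and preserve Lebesgue measure. All derivatives below are taken in $Y$ at $Y=0$. The derivative of $\Lambda$ is $GHG^\top$, where $H=Y+Y^\top$.

We will declare certain random variables *revealed* and hold them fixed when differentiating. The *score* $\mathcal S\in\mathbb R^{d\times d}$ is the gradient of the logarithm of the joint density of $G$ and the revealed variables. For a $d\times d$ matrix field $\mathcal Y$ depending on these,
$$\mathbb E\big[\operatorname{div}\mathcal Y+\langle\mathcal S,\mathcal Y\rangle\big]=0,\qquad \operatorname{div}\mathcal Y=\sum_{s,t}\frac{\partial\mathcal Y_{st}}{\partial Y_{st}} .\tag{A.1}$$
In both of our applications, the density is Lipschitz and compactly supported along each orbit, the field is smooth along it, and both terms are integrable. So (A.1) has no boundary term.

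The next lemma is our only use of privacy.

**Lemma A.1.** *If only $M$ is revealed, the score $\mathcal S_0$ satisfies $\mathbb E\|\mathcal S_0\|_F^2\lesssim D^3/K$.*

*Proof.* We first treat the prior. Under its Gaussian factor, $\mathbb E\|B-2I\|\le1/2$, so the cutoff equals 1 with probability at least $1/3$. The square root of the cutoff is 4-Lipschitz. Hence $\mathbb E\|\nabla_B\log\pi\|_F^2\lesssim D^3$. Since $B$ moves by $BY/\sqrt K$, the prior contributes $O(D^3/K)$.

Now fix $G$ and attach to each training prompt its task $w$. The score of one such prompt is
$$\mathsf s=\sum_{i\le L+1}(G^{-1}x_i)_{j+1}(G^{-1}x_i)_j^\top-D\,(G^\top w)_{j+1}(G^\top w)_j^\top .$$
It has mean zero and covariance $(L+2)I_{d^2}$. By Gaussian hypercontractivity, $\|\mathsf s\|_{L^6}\lesssim d\sqrt L$.

Take as reference the law with features $\mathcal N(0,2\kappa I)$ and tasks $\mathcal N(0,2I/D)$. The likelihood ratio of the data and its derivatives in $G$ are bounded. Its conditional expectation given $M$ is therefore a smooth density for $M$, with score $\mathcal S_M=\mathbb E[\sum_s\mathsf s_s\mid M]$. Thus
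$$\mathcal I:=\mathbb E\|\mathcal S_M\|_F^2=\sum_{s=1}^N\mathbb E\langle\mathcal S_M,\mathsf s_s\rangle .$$

Let $f$ be the joint density of $M$ and prompt $s$, and let $f'$ be the product of its marginals. Under $f'$, the variable $\langle\mathcal S_M,\mathsf s_s\rangle$ has mean zero and variance $(L+2)\mathcal I$. Privacy gives
$$|f-f'|\le(e^\varepsilon-1)f'+\Delta f+\Delta'f',$$
where $\Delta=(1-e^\varepsilon f'/f)_+$ and $\Delta'=(e^{-\varepsilon}-f/f')_+$. These functions lie in $[0,1]$ and satisfy $\int\Delta f\le\delta$ and $\int\Delta'f'\le\delta$. Hölder's inequality with exponents $2,6,3$ yields
$$\mathcal I\lesssim N\sqrt{L\,\mathcal I}\,(\varepsilon+d\delta^{1/3}).$$
Hence $\mathcal I\lesssim N^2\varepsilon^2L\le D^3/K$. ∎

### A.4 A normal form for readers

For the test prompt put
$$\beta=\Lambda w,\qquad\theta=G^{-1}\beta,\qquad z=G^{-1}x_{L+1}.$$
The vectors $\sqrt D\,\theta$ and $z$ are independent standard Gaussians, independent of $(G,M)$. The target is $w^\top x_{L+1}=\langle\theta,z\rangle$.

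Given $(G,\beta)$, the rows of $\bar X=[X,\,y]$ are independent $\mathcal N(0,\bar\Lambda)$, where
$$\bar\Lambda=\bar G\bar G^\top,\qquad\bar G=\begin{pmatrix}G&0\\ \theta^\top&\tau\end{pmatrix}.$$
For $v\in\mathbb R^{D+1}$, let $v^\circ$ denote its first $D$ coordinates. The labels are $\bar Xv_1$, with $v_1=(0,\dots,0,1)$.

**Lemma A.2.** *Given $(G,\beta,x_{L+1},M)$, the reader's output can be simulated exactly in law from the following independent inputs, without access to $G$ or $\beta$:*

- *$q$ rows drawn from $\mathcal N(0,\bar\Lambda)$;*
- *$q$ adaptive products $Wv_1,\dots,Wv_q$, where $W$ is Wishart with scale $\bar\Lambda$ and $n=L-q$ degrees of freedom.*

*Proof.* Write $\bar X=OX'$ in law, where $X'$ is a copy of $\bar X$ and $O$ is an independent Haar orthogonal matrix. Sample $O$ lazily. Given its restriction to a subspace $\mathcal K\subset\mathbb R^L$, it is a uniformly random isometry from $\mathcal K^\perp$ onto $(O\mathcal K)^\perp$.

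To answer $\bar Xv$, add $X'v$ to $\mathcal K$. To answer $\bar X^\top u$, we need the preimage of the component of $u$ orthogonal to $O\mathcal K$. Its direction is uniform in $\mathcal K^\perp$, so we generate it by projecting the next of $q$ independent Gaussian vectors $g_l\in\mathbb R^L$.

Thus $\mathcal K$ is always spanned by vectors $X'v$ and $g_l$. The simulation needs only their inner products and their images under $X'^\top$. These are determined by the vectors $X'^\top X'v$, $X'^\top g_l$ and $g_l$.

Rotate $X'$ so that the $g_l$ span the first $q$ coordinates. Then the $X'^\top g_l$ are determined by the first $q$ rows, and the other rows contribute $W$ to $X'^\top X'$. ∎

We may take the $v_i$ linearly independent. Let $e_1,\dots,e_q$ be the Gram–Schmidt orthonormalization of the vectors $\bar G^\top v_i$, and let $\bar P_i=\sum_{l\le i}e_le_l^\top$. Successive Gaussian conditioning, as in the Bartlett decomposition, shows that the answers can be generated as $Wv_i=\sum_{l\le i}r_l\langle r_l,v_i\rangle$, where
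$$r_i=\bar G\big(\chi_ie_i+\bar P_i^\perp\eta_i\big).\tag{A.2}$$
Here $\chi_i^2$ is chi-squared with $n-i+1$ degrees of freedom and $\eta_i\sim\mathcal N(0,I_{D+1})$. They are independent of each other and of the past. After step $i$, the matrix $W-\sum_{l\le i}r_lr_l^\top$ is Wishart with scale $\bar G\bar P_i^\perp\bar G^\top$ and $n-i$ degrees of freedom.

Let $P$ be the orthogonal projection onto $\mathrm{span}\{G^\top v_i^\circ:i\le q\}$. Put $\Phi=[I,\,-\theta/\tau]$, so that $\Phi\bar G^\top v=G^\top v^\circ$. Because of $v_1$, the span of the $v_i$ contains every $(v_i^\circ,0)$. Therefore
$$P\preceq\Phi\bar P_q\Phi^\top\preceq\|\Phi\|^2P.\tag{A.3}$$

With $\beta$ held fixed, the derivative of $\bar\Lambda$ is $\bar G\bar H\bar G^\top$, where
$$\bar H=\begin{pmatrix}H&-H\theta/\tau\\ -\theta^\top H/\tau&0\end{pmatrix},\qquad \bar He=\big(H\Phi e,\ -\theta^\top He^\circ/\tau\big).\tag{A.4}$$
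Revealing $(\beta,x_{L+1})$ adds
$$D\,\theta_{j+1}\theta_j^\top+z_{j+1}z_j^\top\tag{A.5}$$
to the score. The blocks $\theta_j$ and $z_j$ are then constant along the orbit.

### A.5 Replicas with shared noise

Let $Q_i$ be the projection onto the span of column blocks $0,\dots,i$ of $B$, and define
$$\Sigma_j=\tfrac14\sum_{i>j}\lambda_iQ_i .$$
Let $I_{\le i}$ be the coordinate projection onto blocks $0,\dots,i$. Then $\frac19BI_{\le i}B^\top\preceq Q_i\preceq BI_{\le i}B^\top$. For $j<J$ this gives
$$\Sigma_{j+1}\preceq\Sigma_j\preceq\Lambda/2,\qquad G^\top\Sigma_j^{-1}G\preceq36\max\{I,\ \Lambda_0/\lambda_{j+1}\},\tag{A.6}$$
where the maximum is entrywise. Moreover, $\Sigma_j$ is constant along the orbits at scale $j$.

The *level-$j$ ensemble* consists of $m\le d$ replicas of the normal form, all with the same $(G,M)$. They also share a *pool*, which contains:

- the feature parts of the $q$ rows;
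- $q$ independent vectors $s_i\sim\mathcal N(0,\Lambda-\Sigma_j)$.

Each replica draws its own $f_i\sim\mathcal N(0,\Sigma_j)$ and $\nu_i\sim\mathcal N(0,1)$, and uses
$$\eta_i=\big(G^{-1}(s_i+f_i),\ \nu_i\big)$$
in (A.2). All other randomness is independent across replicas. Each replica has the law described in Section A.4, and the replicas are i.i.d. given $G$, $M$ and the pool.

Put $\zeta_i=G^\top\Sigma_j^{-1}f_i$. By (A.6), its blocks $j$ and $j+1$ have covariances at most $36KI$ and $36I$, respectively.

We reveal variables in the following order. First come $M$, the pool, and every replica's $\beta$, $x_{L+1}$, coins and row labels. We then run the replicas one after another. At step $i$ of a replica we reveal $\rho_i=\langle r_i,v_i\rangle$, and after it the pair $(t_i,r_i)$, where
$$t_i=V_i^\top\bar G\eta_i,\qquad V_i=[v_1,\dots,v_i].$$

**Lemma A.3.** *The score at scale $j$ is $\mathcal S_1+\mathcal S_2+\mathcal S_3$. Here $\mathcal S_1$ is the sum of (A.5) over the replicas,*
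$$\mathcal S_2=\sum_{\rm replicas}\ \sum_{i\le q}\chi_i\Big[(\Phi e_i)_{j+1}\,(\zeta_i)_j^\top+(\zeta_i)_{j+1}\,(\Phi e_i)_j^\top\Big],$$
*and $\mathbb E\|\mathcal S_3\|_F^2\lesssim D^3/K$.*

*Proof.* The term $\mathcal S_3$ includes $\mathcal S_0$, which is bounded by Lemma A.1. Each pool vector has covariance at least $\Lambda/2$, with derivative $GHG^\top$. So the score of the pool has second moment $O(qD^2)$. The score of a row label has second moment $O(D)$.

The variable $\rho_i$ equals $\chi_i$ times the $\bar\Lambda$-distance from $v_i$ to the span of the earlier vectors. Its score in direction $Y$ is $\frac12(\chi_i^2-n+i-1)\,e_i^\top\bar He_i$. The corresponding matrix has second moment $O(L)$.

For $(t_i,r_i)$, put $\xi_i=\bar G\eta_i$ and $o_i=\chi_ie_i-\bar P_i\eta_i$. By (A.2), $r_i=\xi_i+\mu_i$, where
$$\mu_i=\bar Go_i=\bar\Lambda V_i(V_i^\top\bar\Lambda V_i)^{-1}\big((0,\dots,0,\rho_i)^\top-t_i\big).$$
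The map $\xi_i\mapsto(t_i,r_i)$ is a shear onto
$$\mathbb R^i\times\{r:V_i^\top r=(0,\dots,0,\rho_i)^\top\}.$$
Neither this set nor the Jacobian depends on $G$. Up to terms constant along the orbit, the conditional log-density is therefore
$$-\tfrac12(\xi_i^\circ-s_i)^\top\Sigma_j^{-1}(\xi_i^\circ-s_i)-\frac{\big((\xi_i)_{D+1}-\beta^\top\Lambda^{-1}\xi_i^\circ\big)^2}{2\tau^2},$$
evaluated at $\xi_i=r_i-\mu_i$. Here $(\xi_i)_{D+1}$ is the last coordinate.

The derivative of $\mu_i$ is $\bar G\bar P_i^\perp\bar Ho_i$. With $\bar\zeta_i=(\zeta_i,\nu_i)$, the score in direction $Y$ is thus
$$\langle\bar\zeta_i,\bar P_i^\perp\bar Ho_i\rangle-\nu_i\,\theta^\top H\eta_i^\circ/\tau .$$
By (A.4), this is $\chi_i\langle\zeta_i,H\Phi e_i\rangle$, which is the summand of $\mathcal S_2$, minus
$$\frac{\nu_i}{\tau}\,\theta^\top H(\chi_ie_i^\circ+\eta_i^\circ)+\langle\bar\zeta_i,\bar H\bar P_i\eta_i\rangle+\langle\bar P_i\bar\zeta_i,\bar Ho_i\rangle .$$

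Within one replica, $\bar P_i$ is independent of $(\eta_i,\bar\zeta_i)$ given $G$. So in every fixed $L^r$ norm,
$$\|\bar\zeta_i\|^2\lesssim K^JD,\qquad\|\bar P_i\eta_i\|^2\lesssim q,\qquad\|\bar P_i\bar\zeta_i\|^2\lesssim K^Jq,\qquad\|o_i\|^2\lesssim L .$$
The matrix of this remainder has second moment $O(K^JqL)$.

Consider the filtration generated by $G$ and the revealed variables. The successive scores are martingale differences in it, and so are the summands of $\mathcal S_2$. Hence so are the remainders, and
$$\mathbb E\|\mathcal S_3\|_F^2\lesssim D^3/K+qD^2+mq\cdot K^JqL\lesssim D^3/K.\qquad∎$$

### A.6 Passing from one scale to the next

Let $P^{(1)},\dots,P^{(m)}$ be the projections $P$ of the replicas. Using their diagonal blocks, define
$$\Psi_j(m,\gamma)=\log\det\Big(I+\gamma\sum_{s\le m}P^{(s)}_{jj}\Big).$$
Write $\mathbb E_j$ for expectation in the level-$j$ ensemble, and fix
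$$\gamma=p^{420},\qquad\gamma'=p^{780},\qquad k=d/p^{16},\qquad m_*=\lfloor d/p^6\rfloor .$$

The following lemma is the core of the argument. The potential at scale $j+1$ is dominated by the potential at scale $j$, even after $\log\gamma$ is nearly doubled.

**Lemma A.4.** *For $m\le m_*$ and $1\le j<J$,*
$$\mathbb E_j\min\{\Psi_{j+1}(m,\gamma'),k\}\le\mathbb E_j\min\{\Psi_j(m,\gamma),k\}+Ck/p^6 .$$

*Proof.* **Step 1: an observable normalization.** In each replica, let $\hat v_i$ be the Gram–Schmidt orthonormalization of the $v_i$ in the inner product $W/n$. Then $\hat v_i$ is determined by the variables revealed up to and including $\rho_i$. Put $\tilde v_i=G^\top\hat v_i^\circ$.

Let $\omega$ be the smallest number such that, in every replica, $\|\Phi\|^2\le\omega$ and $\omega^{-1}\bar\Lambda\preceq W/n\preceq\omega\bar\Lambda$ as forms on the span of the $v_i$. By Lemma A.7 and a union bound, $\mathbb E\omega^4\lesssim1$ and $\mathbb P(\omega^2>p)\le e^{-cD}$. In each replica,
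$$\chi_i^2\le\omega n,\qquad\omega^{-1}\Phi\bar P_i\Phi^\top\preceq\sum_{l\le i}\tilde v_l\tilde v_l^\top\preceq\omega\,\Phi\bar P_i\Phi^\top.\tag{A.7}$$

Let $\Pi$ be the projection in $\mathbb R^d$ onto the orthogonal complement of the $2m$ vectors $\theta_j,z_j$ of the replicas. It is constant along the orbit. Set
$$\gamma_a=\gamma/p,\qquad\gamma_b=p\gamma',\qquad\varrho=\sqrt{\gamma_a/\gamma_b}=p^{-181}.$$

Number the $mq$ steps consecutively. For $t\in(i-1,i]$ define
$$a(t)=\sqrt{\gamma_a}\,\Pi(\tilde v_i)_j,\qquad b(t)=\sqrt{\gamma_b}\,(\tilde v_i)_{j+1}.$$
Along the orbit, $b$ is constant and $a$ has derivative $\varrho\,\Pi Y^\top b$. Put
$$F_a=\int_0^taa^\top,\qquad R_a=(I+F_a)^{-1},\qquad u_a=R_aa,\qquad\phi_a=\log\det(I+F_a).$$
Define the same objects for $b$, and let $F_{ba}=\int_0^tba^\top$. Writing a dot for the derivative in $t$, we have
$$\dot\phi_a=u_a^\top(I+F_a)u_a,\qquad\dot\phi_b=u_b^\top(I+F_b)u_b,\qquad\dot R_b=-u_bu_b^\top.\tag{A.8}$$

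**Step 2: the field.** Let $t_*$ be the first time at which $\phi_b=k$, or $mq$ if there is none. It is constant along the orbit.

Choose a smooth function $\psi$ that vanishes on $(-\infty,0]$, has $\psi'=1$ on $[2,\infty)$, and satisfies $0\le\psi''\le1$. Then $\psi(s)\ge s_+-2$. Define
$$\mathcal Y=\int_0^{t_*}\psi'(\phi_b-\phi_a)\,u_bu_a^\top\,dt,\qquad U=\psi\big(\phi_b(t_*)-\phi_a(t_*)\big).$$
Only times in $\mathcal T=\{t\le t_*:\phi_a<\phi_b\}$ contribute. On $\mathcal T$ both potentials are at most $k$, so
$$\int_{\mathcal T}\dot\phi_a\le k,\qquad\int_{\mathcal T}\dot\phi_b\le k,\qquad\int_{\mathcal T}(\dot\phi_a\dot\phi_b)^{1/2}\le k.\tag{A.9}$$

If $\omega^2\le p$, then (A.3) and (A.7) give $\phi_a(mq)\le\Psi_j(m,\gamma)$ and $\phi_b(mq)\ge\Psi_{j+1}(m,\gamma')$. On that event,
$$\min\{\Psi_{j+1}(m,\gamma'),k\}-\min\{\Psi_j(m,\gamma),k\}\le U+2 .$$
It therefore suffices to prove $\mathbb EU\lesssim k/p^6$.

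**Step 3: the divergence.** In direction $Y$, the derivative of $\phi_a$ is $2\varrho\langle Y,F_{ba}R_a\rangle$. The derivative of $u_a$ is
$$\varrho R_a\big[\Pi Y^\top(b-F_{ba}u_a)-F_{ba}^\top Yu_a\big].$$
Hence
$$\operatorname{div}\mathcal Y=\varrho\int_{\mathcal T}\Big[\psi'\operatorname{tr}(R_a\Pi)\big(\dot\phi_b-u_b^\top F_{ba}u_a\big)-(\psi'+2\psi'')\,u_b^\top F_{ba}R_au_a\Big]dt .$$

By Cauchy–Schwarz and (A.8), both $|u_b^\top F_{ba}u_a|$ and $|u_b^\top F_{ba}R_au_a|$ are at most $(\dot\phi_a\dot\phi_b)^{1/2}$. In particular,
$$\dot\phi_b-u_b^\top F_{ba}u_a\ge(\dot\phi_b-\dot\phi_a)/2 .$$
Since $\operatorname{tr}(I-R_a)\le\phi_a$, we have $d-2m-k\le\operatorname{tr}(R_a\Pi)\le d$ on $\mathcal T$. Also $\int_{\mathcal T}\psi'\cdot(\dot\phi_b-\dot\phi_a)=U$. Together with (A.9), these give
$$\operatorname{div}\mathcal Y\ge\frac{\varrho}{2}\big[dU-(2m+k+6)k\big].\tag{A.10}$$

**Step 4: the score.** The vector $u_a$ lies in the range of $\Pi$, so $\langle\mathcal S_1,\mathcal Y\rangle=0$.

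By (A.8) and (A.9), $\int u_bu_b^\top\preceq I$ and $\int_{\mathcal T}\|u_a\|^2\le k$. Hence $\|\mathcal Y\|_F\le\sqrt k$, and
$$|\mathbb E\langle\mathcal S_3,\mathcal Y\rangle|\lesssim\sqrt{kD^3/K}.$$

Now consider $\mathcal S_2$. The integrand of $\mathcal Y$ at a time $t\in(i-1,i]$ is determined before $\zeta_i$ is drawn. So the summands with index $l\ge i$ contribute zero in expectation.

For the other summands, put
$$h_l=\chi_l\sqrt{\gamma_b/n}\,(\Phi e_l)_{j+1},\qquad\Omega_i=I+\sum_{l<i}h_lh_l^\top .$$
By (A.7), $\Omega_i-I\preceq\omega^2F_b(t)$. On $\mathcal T$ it follows that $u_b^\top\Omega_iu_b\le\omega^2\dot\phi_b$ and $\log\det\Omega_i\le\omega^2k$. Lemma A.8 gives, simultaneously for all $t\in\mathcal T$,
$$\Big|u_b^\top\sum_{l<i}\chi_l(\Phi e_l)_{j+1}(\zeta_l)_j^\top\,u_a\Big|\lesssim\omega\sqrt{\frac{LK}{\gamma_b}\,(\omega^2k+d+\Xi)}\ (\dot\phi_a\dot\phi_b)^{1/2},$$
where $\Xi$ has an exponential tail.

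The other half of $\mathcal S_2$ is bounded in the same way. There we use $h_l=\chi_l\sqrt{\gamma_a/n}\,\Pi(\Phi e_l)_j$ and the noise $(\zeta_l)_{j+1}$, whose covariance has no factor $K$. Integrating with (A.9),
$$|\mathbb E\langle\mathcal S_2,\mathcal Y\rangle|\lesssim k\Big(\sqrt{LKd/\gamma_b}+\sqrt{Ld/\gamma_a}\Big).$$

Finally, combine these bounds with (A.1) and (A.10):
$$\frac{\mathbb EU}{k}\lesssim\frac{m+k}{d}+\sqrt{\frac{D^3}{K\varrho^2d^2k}}+\sqrt{\frac{LK}{d\gamma_a}}+\frac1\varrho\sqrt{\frac{L}{d\gamma_a}}\lesssim p^{-6}+p^{-9}+p^{-9}+p^{-28}.\qquad∎$$

### A.7 Increasing the number of replicas

We now trade the larger gain $\gamma'$ for ten percent more replicas, which may be arbitrarily dependent.

**Lemma A.5.** *Let $A_1,A_2,\dots$ be i.i.d. random $d\times d$ matrices with $0\preceq A_s\preceq I$. Let $A'_1,\dots,A'_{m'}$ have the same marginal law and any joint law, with $m'\le1.1m$. Then*
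$$\mathbb E\log\det\Big(I+\gamma\sum_{s\le m'}A'_s\Big)\le\mathbb E\log\det\Big(I+\gamma'\sum_{s\le m}A_s\Big)+3d/p^{22}.$$

*Proof.* Take the two families independent. Let
$$F_t=\sum_{s\le t}A_s,\qquad S=I+p^{-22}m\,\mathbb EA_1,\qquad f(A)=\log\det(I+\gamma S^{-1/2}AS^{-1/2}).$$
Put $f_t=\mathbb Ef(F_t)$ and $f_*=\mathbb Ef(\sum_sA'_s)$.

The function $f$ is increasing, and $f(A+A')-f(A)$ is decreasing in $A$ for $A'\succeq0$. Therefore
$$f_*\le f_t+m'(f_{t+1}-f_t)\qquad\text{for every }t.$$
Iterating from $f_0=0$ gives $f_m\ge(1-e^{-m/m'})f_*$, so $f_*\le1.7f_m$.

Next, for all $x\ge0$,
$$1.7\log(1+\gamma x)\le\log(1+\gamma'x)+x/p^{44}.$$
Indeed, the ratio $\log(1+\gamma'x)/\log(1+\gamma x)$ is decreasing in $x$, and at $x=p^{45}$ it is at least $825/466>1.7$. For $x>p^{45}$ the linear term alone suffices.

Apply this inequality to the eigenvalues of $S^{-1/2}F_mS^{-1/2}$, whose expected sum is at most $p^{22}d$. The left side of the lemma is then at most
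$$\log\det S+f_*\le\mathbb E\log\det(S+\gamma'F_m)+d/p^{22}.$$
By concavity, replacing $S$ by $I$ on the right costs at most
$$\frac{m}{p^{22}}\,\mathbb E\operatorname{tr}\big[A_{m+1}(I+F_m)^{-1}\big]\le\frac{2m}{p^{22}}\,\mathbb E\operatorname{tr}\big[A_{m+1}(I+F_{m+1})^{-1}\big]\le\frac{2d}{p^{22}}.$$
The last step uses exchangeability. ∎

**Lemma A.6.** *There is an integer $j_0\le C\log(pq)$ such that, for $j_0\le j\le J$, a single test prompt satisfies*
$$\mathbb E\|P\theta_j\|^2+\mathbb E\|Pz_j\|^2/D\lesssim p^{-5}.$$

*Proof.* Let $m_1=\lfloor k/(p^7q)\rfloor\ge100$ and $m_{j+1}=\min\{\lfloor1.1m_j\rfloor,m_*\}$. Then $m_j=m_*$ from some index $j_0\le C\log(pq)$ onward. Put
$$\Upsilon_j=\mathbb E_j\min\{\Psi_j(m_j,\gamma),k\}.$$
Each $P$ has rank at most $q$, so $\Upsilon_1\le m_1q\log(1+\gamma)\le k/p^6$.

Let $\mathcal G$ be generated by $G$, $M$ and the level-$j$ pool. Obtain the level-$(j+1)$ pool by adding independent $\mathcal N(0,\Sigma_j-\Sigma_{j+1})$ vectors to the $s_i$. Given $\mathcal G$, a single replica has the same law in both ensembles, and the level-$j$ replicas are i.i.d. By Lemma A.5,
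$$\mathbb E_{j+1}[\Psi_{j+1}(m_{j+1},\gamma)\mid\mathcal G]\le\mathbb E_j[\Psi_{j+1}(m_j,\gamma')\mid\mathcal G]+3k/p^6 .$$

Replacing one replica changes $\Psi_{j+1}(m_j,\gamma')$ by at most $q\log(1+\gamma')$. By the Efron–Stein inequality, its standard deviation given $\mathcal G$ is at most $\sqrt d\,q\log(1+\gamma')\lesssim k/p^6$. Jensen's inequality and Lemma A.4 now give
$$\Upsilon_{j+1}\le\mathbb E_j\min\{\Psi_{j+1}(m_j,\gamma'),k\}+Ck/p^6\le\Upsilon_j+Ck/p^6 .$$
Since $J\le p$, we get $\Upsilon_j\lesssim k/p^5$. So for $j\ge j_0$, in the level-$j$ ensemble, $\Psi_j(m_*,\gamma)<k$ except with probability $O(p^{-5})$.

It remains to turn this into a bound on overlaps. Let $\Theta$ be the $d\times m_*$ matrix with columns $\theta_j^{(s)}$. Its entries are independent $\mathcal N(0,1/D)$, so $\|\Theta\|\le3$ outside an event of probability $e^{-D/2}$, whose contribution is negligible.

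Let $\Theta'$ have columns $P_{jj}^{(s)}\theta_j^{(s)}$, and let $F=\sum_sP^{(s)}_{jj}$. Then
$$\Theta'\Theta'^\top\preceq9F,\qquad\|\Theta'\|_F^2\le9m_* .$$
If $\Psi_j(m_*,\gamma)<k$, then $F$ has at most $2k$ eigenvalues above 1, and the others sum to at most $2k$. Split the singular values of $\Theta'$ accordingly and apply Cauchy–Schwarz to each part. The nuclear norm of $\Theta'$ is then $O(\sqrt{km_*})$, and
$$\frac1{m_*}\sum_s\|P^{(s)}\theta_j^{(s)}\|^2=\frac{\langle\Theta,\Theta'\rangle}{m_*}\lesssim\sqrt{k/m_*}\lesssim p^{-5}.$$
If instead $\Psi_j(m_*,\gamma)\ge k$, this average is at most 9. Taking expectations proves the bound for $\theta$. The same argument applies to $z/\sqrt D$. ∎

### A.8 Proofs of Theorem 4.1 and Corollary 4.2

We show that $\hat y$ is nearly uncorrelated with the signal at every scale beyond $j_0$. We may assume $j_0<J$ and $\mathbb E\hat y^2<\infty$.

Fix $j_0\le j<J$ and consider one test prompt, with no pool. Reveal $M$, $\beta$, $x_{L+1}$, the coins, the rows and $r_1,\dots,r_q$. These determine $\hat y$. The score is the sum of $\mathcal S_0$, the matrix (A.5), and the score $\mathcal S_{\rm tr}$ of the rows and the $r_i$.

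Let $Y=z_{j+1}\theta_j^\top$. Its divergence is $-d\langle\theta_j,z_j\rangle$. Applying (A.1) to the field $\hat yY$ gives
$$\mathbb E\,\hat y\Big[D\|\theta_j\|^2\langle\theta_{j+1},z_{j+1}\rangle+(\|z_{j+1}\|^2-d)\langle\theta_j,z_j\rangle+\langle\mathcal S_0,Y\rangle+\langle\mathcal S_{\rm tr},Y\rangle\Big]=0.\tag{A.11}$$
The first two terms in the bracket sum to $d\langle\theta_{j+1},z_{j+1}\rangle$, up to an error $O(\sqrt d)$ in $L^2$. By independence and Lemma A.1,
$$\mathbb E\langle\mathcal S_0,Y\rangle^2=\mathbb E\|\mathcal S_0\|_F^2/D\lesssim D^2/K .$$

For the last term, condition on $(G,M,\theta,z)$, which fixes $Y$. Then $\langle\mathcal S_{\rm tr},Y\rangle$ is a sum of martingale differences. Each row contributes variance $\|\bar H\|_F^2/2$.

The score of the $r_i$ is the conditional expectation of the Wishart score $\frac12\langle\bar G^{-1}W\bar G^{-\top}-nI,\bar H\rangle$. Its $i$th increment is the centered version of $\frac12(\bar G^{-1}r_i)^\top\bar H(\bar G^{-1}r_i)$. By (A.2), this has conditional variance $\lesssim L\|\bar He_i\|^2+\|\bar H\|_F^2$.

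By (A.3) and (A.4),
$$\sum_i\|\bar He_i\|^2\lesssim\|\Phi\|^4\|HP\|_F^2+(\theta^\top H\theta)^2,$$
and
$$\|HP\|_F^2=\|z_{j+1}\|^2\|P\theta_j\|^2+\|\theta_j\|^2\|Pz_{j+1}\|^2 .$$
We have $\mathbb E(\theta^\top H\theta)^2\lesssim1$ and $\mathbb E\|\bar H\|_F^2\lesssim D$. The norms $\|\theta\|$ and $\|z\|/\sqrt D$ exceed 2 with exponentially small probability. Lemma A.6 therefore gives
$$\mathbb E\langle\mathcal S_{\rm tr},Y\rangle^2\lesssim LD/p^5+L+qD .$$

Divide (A.11) by $d$ and use $\sqrt{LD}/d\le p$. This yields
$$\big|\mathbb E\,\hat y\,\langle\theta_{j+1},z_{j+1}\rangle\big|\lesssim p^{-3/2}\|\hat y\|_{L^2}.$$
There are at most $J\le p$ such scales. The part of $\langle\theta,z\rangle$ coming from blocks $0,\dots,j_0$ has variance at most $(j_0+1)/J$. Summing,
$$\mathbb E\,\hat y\,\langle\theta,z\rangle\le\Delta\,\|\hat y\|_{L^2},\qquad\Delta^2\lesssim\log(pq)/J .$$
Since $\mathbb E\langle\theta,z\rangle^2=1$, the average risk is at least
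$$1-2\Delta\|\hat y\|_{L^2}+\|\hat y\|_{L^2}^2\ge1-\Delta^2 .$$
This proves Theorem 4.1. ∎

For Corollary 4.2, take $J=\lfloor cJ_*\rfloor$ with $c$ small in terms of $\alpha$ and $\tau$. If $J=0$ the claim is trivial. Otherwise $K\le J_*^{400}/\alpha$, which gives $N^2\varepsilon^2L\le D^3/K$. Also $K^J\le(\log\kappa)^{400J}\le\sqrt\kappa$, which gives the first two conditions of Theorem 4.1. The theorem yields the risk bound and the bound on $q$. Proposition 2.2 then gives the bound on depth. ∎

### A.9 Auxiliary Lemmas

**Lemma A.7** (Davidson and Szarek, 2001; Chen and Dongarra, 2005). *Let $Z$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, and let $t>0$. Each of the events*
$$s_{\max}(Z)>\sqrt{n_1}+\sqrt{n_2}+t,\qquad s_{\min}(Z)<\sqrt{n_1}-\sqrt{n_2}-t$$
*has probability at most $e^{-t^2/2}$. If $n_1\ge2n_2$, then also*
$$\mathbb P\big(s_{\min}(Z)\le t\sqrt{n_1}\big)\le(Ct)^{n_1-n_2+1}.$$

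**Lemma A.8.** *Let $h_l,\zeta_l\in\mathbb R^d$ be random vectors. Suppose that, given $h_l$ and the past, $\zeta_l$ is centered Gaussian with covariance at most $\sigma^2I$. Let $\Omega_i=I+\sum_{l<i}h_lh_l^\top$. Then there is a random variable $\Xi\ge0$ with $\mathbb P(\Xi>x)\le e^{-x}$ such that, for all $i$,*
$$\Big\|\Omega_i^{-1/2}\sum_{l<i}h_l\zeta_l^\top\Big\|^2\lesssim\sigma^2\big(\log\det\Omega_i+d+\Xi\big).$$

*Proof.* Fix a unit vector $u$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-e^{-x}$, simultaneously for all $i$,
$$\Big\|\Omega_i^{-1/2}\sum_{l<i}h_l\langle\zeta_l,u\rangle\Big\|^2\le\sigma^2(\log\det\Omega_i+2x).$$
Take a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points. ∎
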